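# A Short Proof of the Asymptotic Distributions of the rOPG and rMAVE Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia (2006) obtained the normal limits of two iterative estimators of the single-index model: the refined outer product of gradients (rOPG) estimator and the refined minimum average variance estimator (rMAVE). This note gives a shorter proof of both limits. It assumes independent observations, six moments of the covariates and three of the response, Lipschitz conditions at the true index, and a nondegenerate conditional covariance. The bandwidth is of order $n^{-1/5}$, low densities are smoothly trimmed, and the starting error is $O(n^{-5/12})$, or $O(n^{-1/4})$ for bounded covariates. Both updates are written through one local partial covariance, after which rough bounds suffice and no expansion of the local linear estimators is needed.

## 1. INTRODUCTION

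Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where $p\ge2$ and

$$Y=g(\theta_0^\top X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad|\theta_0|=1.\tag{1}$$

The link $g$ and the direction $\theta_0$ are unknown. Least squares estimation of $\theta_0$ was studied by Ichimura (1993) and by Härdle, Hall, and Ichimura (1993). Hristache, Juditsky, and Spokoiny (2001) and Xia, Tong, Li, and Zhu (2002) introduced iterations with explicit steps. Xia (2006, Theorems 4.1 and 4.2) found the limit distributions of versions of these iterations, without undersmoothing.

Xia's proof expands the local linear estimators almost surely, with explicit bias terms, uniformly in the evaluation point and the direction. It then treats the resulting double sums by Fourier inversion and expands, block by block, the inverse of a nearly singular matrix. Later work includes a quantile version based on uniform Bahadur representations (Kong and Xia, 2008) and higher order expansions (Härdle, Linton, and Xia, 2009).

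Three observations make those steps unnecessary.

1. Both updates are governed by the local covariance of $X$ and $Y$ after the index is partialled out. Every remainder in this covariance is a product of two small factors, so no bias has to be calculated.
2. All the smoothing matrices are dominated by one symmetric matrix with bounded row sums. Given the design, only *linear* forms in the errors then need to be bounded, and only in mean square.
3. The rMAVE score is exactly orthogonal to the current direction. After rescaling that direction, the nearly singular matrix is needed only up to $o(1)$.

Partialling out is due to Frisch and Waugh (1933), and its use to obtain products of smoothing errors is familiar from Robinson (1988). Conditioning on the true indices after centering $X$ is also used, for another estimator, by Xu, Jia, Chen, and Chen (2026). Our maximal inequality is Nemirovski's (see Dümbgen, van de Geer, Veraar, and Wellner, 2010), applied on a net. The algorithms, the limit laws, and the final recursion with factor $1/2$ are Xia's.

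Section 2 defines the estimators, Section 3 states the results, and Section 4 proves them.

## 2. ESTIMATION METHODS

Let $K$ be a kernel, $h$ a bandwidth, and $\rho_n$ a trimming function that vanishes on $(-\infty,t]$. Write $X_{ij}=X_i-X_j$. For a unit vector $\theta$, put

$$v_{ij}=\frac{\theta^\top X_{ij}}h,\qquad \hat f_j=\frac1{nh}\sum_iK(v_{ij}),\qquad\rho_j=\rho_n(\hat f_j),\qquad w_{ij}=\frac{K(v_{ij})}{nh\max(\hat f_j,t)}.$$

Call $j$ *retained* if $\rho_j>0$. Only retained $j$ enter the algorithms. For them the $w_{ij}$ are the usual kernel weights, with $\sum_iw_{ij}=1$.

**The rOPG step.** Let $b_j$ be the slope that minimizes $\sum_iw_{ij}(Y_i-a-b^\top X_{ij})^2$ over $(a,b)$. Let $T(\theta)$ be the leading unit eigenvector of

$$Q=n^{-1}\sum_j\rho_jb_jb_j^\top,$$

with the sign chosen so that $\theta^\top T(\theta)\ge0$.

**The rMAVE step.** Let $(a_j,d_j)$ minimize $\sum_iw_{ij}(Y_i-a-d\,\theta^\top X_{ij})^2$. Let $\tilde\theta$ minimize

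$$\sum_j\rho_j\sum_iw_{ij}(Y_i-a_j-d_j\vartheta^\top X_{ij})^2$$

over $\vartheta\in\mathbb R^p$, and put $T(\theta)=\tilde\theta/|\tilde\theta|$.

Each algorithm iterates $\theta^{(k+1)}=T(\theta^{(k)})$ from a value $\theta^{(0)}$, which may depend on the data. The proofs show that all the steps are uniquely defined with probability tending to one.

## 3. ASYMPTOTIC DISTRIBUTIONS

Define

$$U=\theta_0^\top X,\quad\mu(u)=E(X\mid U=u),\quad Z=X-\mu(U),\quad W(u)=E(ZZ^\top\mid U=u),$$

$$\lambda=E\,g'(U)^2,\qquad W_g=E\{g'(U)^2W(U)\},\qquad P_0=I-\theta_0\theta_0^\top.$$

Note that $\theta_0^\top Z=0$, so $W(U)\theta_0=0$. The Moore–Penrose inverse of $A$ is written $A^+$.

**(C1) [Design]** $E|X|^6<\infty$ and $E|Y|^3<\infty$. The index $U$ has a Lipschitz density $f$ on $\mathbb R$. On the support of $U$, $\mu$ is Lipschitz and $W$ is bounded and Lipschitz.

**(C2) [Link]** $g'$ is bounded and Lipschitz.

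**(C3) [Kernel]** $K$ is a symmetric Lipschitz density, all of whose moments are finite.

**(C4) [Bandwidth and trimming]** $h\asymp n^{-1/5}$ and $t\asymp n^{-c}$, where $0<c<1/20$. The function $\rho_n$ takes values in $[0,1]$, is $0$ on $(-\infty,t]$, is $1$ on $[2t,\infty)$, and has Lipschitz constant $O(t^{-2})$.

**(C5) [Initial value]** With probability tending to one, $\theta^{(0)}$ belongs to

$$\Theta_n=\{\theta:|\theta|=1,\ |\theta-\theta_0|\le C_0n^{-1/4}/M_n\},$$

where $C_0>0$ and $M_n=n^{1/6}$. If $X$ is bounded, one may take $M_n=1$.

**THEOREM 3.1 (rOPG).** *Assume (1) and (C1)–(C5). Suppose that $\lambda>0$ and that $W(u)\ge c_1P_0$ on the support of $U$ for some $c_1>0$. Put*

$$\zeta_n=\lambda^{-1}n^{-1}\sum_ig'(U_i)W(U_i)^+Z_i\varepsilon_i .$$

*Then the rOPG iterates satisfy*

$$\sup_{k\ge\log n}|\theta^{(k)}-\theta_0-\zeta_n|=o_P(n^{-1/2}).\tag{2}$$

*Hence, if $\hat\theta$ is any limit point of the iteration, or any iterate with $k\ge\log n$,*

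$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{D}N\Big(0,\ \lambda^{-2}E\{g'(U)^2W(U)^+ZZ^\top W(U)^+\varepsilon^2\}\Big).$$

**THEOREM 3.2 (rMAVE).** *Assume (1) and (C1)–(C5), and suppose that $W_g$ has rank $p-1$. Then the rMAVE iterates satisfy (2) with*

$$\zeta_n=W_g^+\,n^{-1}\sum_ig'(U_i)Z_i\varepsilon_i .$$

*Hence, if $\hat\theta$ is any limit point of the iteration, or any iterate with $k\ge\log n$,*

$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{D}N\Big(0,\ W_g^+E\{g'(U)^2ZZ^\top\varepsilon^2\}W_g^+\Big).$$

**Remark 3.3.** The errors may be heteroscedastic, and unbounded designs such as the normal are allowed. The estimator obtained by iterating to convergence is a limit point, so it is covered. Convergence of the iteration for fixed $n$ is neither assumed nor asserted.

**Remark 3.4.** Xia (2006) asks for three bounded derivatives of the density and the conditional moments for every $\theta$ near $\theta_0$, an integrable Fourier transform of $K$, and a starting error $O(n^{-1/2+c_0})$ with $c_0<1/20$. Each is stronger than its counterpart above. This list is quoted from memory, because only part of that paper's proofs section was available to me. The nondegeneracy assumptions in the two theorems are those needed for the matrix inversions in its equation (12) and its Lemma 6.4.

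## 4. PROOFS

The symbols $O(\cdot)$ and $o(\cdot)$ are understood in probability, **uniformly in $\theta\in\Theta_n$ and in the indices $i,j$**. The letter $C$ denotes nonrandom constants, and $n$ is large. Write

$$\Delta=\theta-\theta_0,\quad\delta=|\Delta|,\quad U_{ij}=U_i-U_j,\quad g_j'=g'(U_j),\quad W_j=W(U_j),\quad\kappa=\int v^2K(v)\,dv.$$

By (C1) and Hölder's inequality, $\sigma_i^2=(1+|Z_i|^2)E(\varepsilon_i^2\mid X_i)$ has finite mean.

Fix $\gamma$ with $\max(20c,23/24)<\gamma<1$, and put $\eta=(h+\delta M_n/h)^\gamma$. Then

$$h+\delta/h\le\eta\le Cn^{-\gamma/20},\qquad\eta\,n^{-3/8}=o(\delta+n^{-1/2}).\tag{3}$$

For the last relation, note that $\eta n^{-3/8}\le Ch^{\gamma-1}(n^{-23/40}+\delta n^{-1/120})$ and $h^{\gamma-1}=o(n^{1/120})$.

For an array $A_{ij}$, let $\langle A\rangle_j=\sum_iw_{ij}A_{ij}$. Inside such an average, $Y$, $Z$ and $\varepsilon$ carry the index $i$. We use the arrays

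$$q_{ij}=(1,v_{ij})^\top,\qquad x_{ij}=X_i-\mu(U_j)=X_{ij}+Z_j,\qquad e_{ij}=Y_i-g(U_j)-g_j'U_{ij}.$$

For retained $j$, put $G_j=\langle qq^\top\rangle_j$ and define the local partial covariance

$$[A,B]_j=\langle AB^\top\rangle_j-\langle Aq^\top\rangle_jG_j^{-1}\langle qB^\top\rangle_j .$$

It is bilinear, and it vanishes if either argument is affine in $v_{ij}$. Since $\theta^\top x_{ij}=hv_{ij}+\theta^\top Z_j$, we have

$$\theta^\top[x,B]_j=0\quad\text{for every }B.\tag{4}$$

The following three lemmas hold under (C1)–(C4). They are proved in Section 4.1.

**LEMMA 4.1.** *For retained $j$,*

$$G_j=\operatorname{diag}(1,\kappa)+o(1),\qquad\langle xq^\top\rangle_j=O(\eta),\qquad\langle xx^\top\rangle_j=W_j+O(\eta).$$

*If $E|\psi(X)|<\infty$, then $n^{-1}\sum_j\rho_j\psi(X_j)=E\psi(X)+o(1)$.*

**LEMMA 4.2.** *There are random variables $N_j>0$, not depending on $\theta$, such that $n^{-1}\sum_jN_j^2=O(n^{-3/4})$ and, for retained $j$,*

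$$\langle qe\rangle_j=O(N_j),\qquad\langle Z\varepsilon\rangle_j=O(N_j),\qquad\langle xe\rangle_j=\langle Z\varepsilon\rangle_j+O(\eta N_j).$$

**LEMMA 4.3.** *If the matrix function $A$ is bounded and Lipschitz on the support of $U$, then*

$$n^{-1}\sum_j\rho_jA(U_j)\langle Z\varepsilon\rangle_j=n^{-1}\sum_iA(U_i)Z_i\varepsilon_i+o(n^{-1/2}).$$

Lemmas 4.1 and 4.2 give at once

$$[x,x]_j=W_j+O(\eta),\qquad[x,e]_j=\langle Z\varepsilon\rangle_j+O(\eta N_j).\tag{5}$$

Put $\omega_j=\eta+N_j/h$. The remainders below are controlled by

$$n^{-1}\sum_j\omega_j(\delta+N_j)=o(\delta+n^{-1/2}),\qquad n^{-1}\sum_j\omega_j^2(1+|Z_j|^2)=o(1).\tag{6}$$

The first bound follows from (3), $n^{-1}\sum_jN_j=O(n^{-3/8})$, and $n^{-3/4}/h\asymp n^{-11/20}$. The second follows from $\eta=o(1)$, $\max_j|Z_j|^2=O(n^{1/3})$, and $n^{1/3-3/4}/h^2\asymp n^{-1/60}$.

It is enough to prove the one-step relation

$$T(\theta)-\theta_0-\zeta_n=r(\theta-\theta_0-\zeta_n)+o(\delta+n^{-1/2}),\tag{7}$$

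with $r=0$ for rOPG and $r=1/2$ for rMAVE. To see this, note first that $\sqrt n\,\zeta_n$ has the stated normal limit by the central limit theorem. The radius of $\Theta_n$ is of larger order than $n^{-1/2}$. Thus (7) implies, with probability tending to one, that $T$ maps $\Theta_n$ into itself and that

$$|T(\theta)-\theta_0-\zeta_n|\le\tfrac23|\theta-\theta_0-\zeta_n|+o(n^{-1/2}).$$

Iteration gives $|\theta^{(k)}-\theta_0-\zeta_n|\le(2/3)^kO(n^{-1/4})+o(n^{-1/2})$, uniformly in $k$. This yields (2), because $(2/3)^{\log n}\le n^{-2/5}$.

**Proof of Theorem 3.1.** Write $b_j=g_j'\theta_0+\alpha_j\theta+\beta_j$ with $\beta_j\perp\theta$. Then $h\alpha_j$ and $\beta_j$ are the coefficients of $v$ and $x$ in the weighted regression of $e$ on $(1,v,x)$. Eliminating $q$ and using (4), we obtain

$$([x,x]_j+\theta\theta^\top)\beta_j=[x,e]_j,\qquad h\alpha_j=(0,1)G_j^{-1}\langle q(e-x^\top\beta_j)\rangle_j .$$

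By (5), the matrix on the left is $W_j+\theta_0\theta_0^\top+O(\eta)$, so its inverse is $W_j^++\theta_0\theta_0^\top+O(\eta)$. Therefore

$$\beta_j=W_j^+\langle Z\varepsilon\rangle_j+O(\eta N_j),\qquad\alpha_j=O(N_j/h).$$

Since $|P_0\theta|\le\delta\le h\eta$, it follows that

$$b_j=g_j'\theta_0+O(\omega_j),\qquad P_0b_j=W_j^+\langle Z\varepsilon\rangle_j+O(\eta N_j).$$

The function $W^+=(W+\theta_0\theta_0^\top)^{-1}-\theta_0\theta_0^\top$ is bounded and Lipschitz. Hence (6), Lemma 4.1, and Lemma 4.3 with $A=g'W^+$ give

$$Q=\lambda\theta_0\theta_0^\top+o(1),\qquad P_0Q\theta_0=\lambda\zeta_n+o(\delta+n^{-1/2}).$$

The first relation shows that the leading eigenvalue is simple and equals $\hat\lambda=\lambda+o(1)$, and that $T=T(\theta)=\theta_0+o(1)$. Projecting $QT=\hat\lambda T$ gives

$$(\hat\lambda I-P_0QP_0)P_0T=(\theta_0^\top T)\,P_0Q\theta_0 .$$

As $P_0QP_0=o(1)$, we get $P_0T=\zeta_n+o(\delta+n^{-1/2})$. Finally, $T-\theta_0=P_0T+O(|P_0T|^2)$. This proves (7) with $r=0$. ∎

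**Proof of Theorem 3.2.** The local residuals $Y_i-a_j-d_j\theta^\top X_{ij}$ have weighted mean zero. Their weighted product with $X_{ij}$ is therefore $[x,Y]_j$. The normal equations for $\tilde\theta$ read $D(\tilde\theta-\theta)=S$, where

$$D=n^{-1}\sum_j\rho_jd_j^2\sum_iw_{ij}X_{ij}X_{ij}^\top,\qquad S=n^{-1}\sum_j\rho_jd_j[x,Y]_j .$$

By (4), $\theta^\top S=0$.

We first evaluate $S$. Since $\theta_0^\top x_{ij}=U_{ij}$,

$$Y_i=\{g(U_j)+g_j'\theta^\top x_{ij}\}+e_{ij}-g_j'x_{ij}^\top\Delta .$$

The term in braces is affine in $v_{ij}$, with slope $hg_j'$. Lemmas 4.1 and 4.2 and (5) therefore give

$$d_j=g_j'+h^{-1}(0,1)G_j^{-1}\langle q(e-g_j'x^\top\Delta)\rangle_j=g_j'+O(\omega_j),$$

$$[x,Y]_j=\langle Z\varepsilon\rangle_j-g_j'W_j\Delta+O\{\eta(\delta+N_j)\}.$$

Multiply these expressions and average. By (6) and Lemmas 4.1 and 4.3,

$$S=n^{-1}\sum_ig_i'Z_i\varepsilon_i-W_g\Delta+o(\delta+n^{-1/2}).\tag{8}$$

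In particular, $|S|=O(\delta+n^{-1/2})=o(h)$.

To treat $D$, put $P=I-\theta\theta^\top$ and $\Lambda=P+\theta\theta^\top/h$. Then $\Lambda X_{ij}=P(x_{ij}-Z_j)+\theta v_{ij}$, and Lemma 4.1 gives

$$\sum_iw_{ij}\Lambda X_{ij}X_{ij}^\top\Lambda=W_j+Z_jZ_j^\top+\kappa\theta_0\theta_0^\top+o(1+|Z_j|^2).$$

By (6) and the Cauchy–Schwarz inequality, $d_j^2$ may be replaced by $g_j'^2$ when this is averaged. Thus

$$\Lambda D\Lambda=2W_g+\kappa\lambda\theta_0\theta_0^\top+o(1).$$

The limit is positive definite by the rank assumption. Since $\Lambda S=S$ and $\theta_0^\top S=-\Delta^\top S=o(|S|)$,

$$\tilde\theta-\theta=\Lambda(\Lambda D\Lambda)^{-1}S=\Lambda\{\tfrac12W_g^+S+o(|S|)\}.$$

Hence $P\tilde\theta=\frac12W_g^+S+o(|S|)$ and $\theta^\top\tilde\theta=1+O(|S|/h)=1+o(1)$. The vector $z=P\tilde\theta/(\theta^\top\tilde\theta)$ is orthogonal to $\theta$, so

$$T(\theta)=\frac{\theta+z}{(1+|z|^2)^{1/2}}=\theta+\tfrac12W_g^+S+o(|S|).$$

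Insert (8) and use $W_g^+W_g\Delta=P_0\Delta=\Delta+O(\delta^2)$. This proves (7) with $r=1/2$. ∎

### 4.1. Proofs of the Lemmas

We use Lemmas 4.4 and 4.5, which are proved independently in Section 4.2. Put $u_{ij}=U_{ij}/h$ and $F_j=f(U_j)+t$. A superscript $0$ denotes evaluation at $\theta_0$. Decompose

$$x_{ij}=Z_i+\mu_{ij},\qquad e_{ij}=\varepsilon_i+R_{ij}.$$

Here $\mu_{ij}$ and $R_{ij}$ depend only on $(U_i,U_j)$. By (C1) and (C2),

$$|\mu_{ij}|+|W_i-W_j|\le Ch|u_{ij}|,\qquad|R_{ij}|\le Ch^2u_{ij}^2.\tag{9}$$

**Proof of Lemma 4.1.** Because $h=o(t)$, the error in Lemma 4.4(c) is $o(F_j)$. For retained $j$ we have $\hat f_j>t$, and so $F_j=O(\hat f_j)$. Dividing by $\hat f_j$ gives the claim about $G_j$.

The same estimate shows that, with probability tending to one, $\rho_j=1$ whenever $f(U_j)\ge3t$. The claim about $\psi$ then follows from the law of large numbers and $E[|\psi(X)|1\{f(U)<3t\}]\to0$.

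Let $\xi_i$ be an entry of $Z_i$ or of $Z_iZ_i^\top-W_i$. These variables are square integrable. Given $U_1,\dots,U_n$, they are independent and centered. If the $a_{ij}$ are functions of $U_1,\dots,U_n$ bounded by $C/(nht)$, Lemma 4.5 gives

$$\max_j\Big|\sum_ia_{ij}\xi_i\Big|=O\Big\{\frac{(n\log n)^{1/2}}{nht}\Big\}=o(h).\tag{10}$$

Take $a_{ij}=\bar w_{ij}$, the array of Lemma 4.4. As $W$ is bounded, we find $\sum_i\bar w_{ij}|Z_i|^2=O(1)$, and hence $\sum_i\bar w_{ij}|\xi_i|=O(1)$.

Now let $\varphi_{ij}$ be $1$, $v_{ij}$, or $R_{ij}/h^2$. Apply (10) with $a_{ij}=w_{ij}^0\varphi_{ij}^0$, and pass from $\theta_0$ to $\theta$ by Lemma 4.4(b). This gives

$$|\langle\varphi\xi\rangle_j|\le o(h)+C\eta\sum_i\bar w_{ij}|\xi_i|=O(\eta).\tag{11}$$

Expand $\langle xq^\top\rangle_j$ and $\langle xx^\top\rangle_j-W_j$ using $x_{ij}=Z_i+\mu_{ij}$. Every term not covered by (11) contains $\mu_{ij}$ or $W_i-W_j$. Such terms are $O(h)$ by (9), Lemma 4.4(b), and $\sum_i\bar w_{ij}(1+|Z_i|)=O(1)$. ∎

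**Proof of Lemma 4.2.** For every $j$, define

$$N_j=h^2+\sup_{\theta\in\Theta_n}\big(|\langle q\varepsilon\rangle_j|+|\langle Z\varepsilon\rangle_j|+|\langle\mu\varepsilon\rangle_j|/h\big).$$

Condition on a design $X_1,\dots,X_n$ in the event $\mathcal E_n$ of Lemma 4.4. The three averages are linear forms in $\varepsilon_i$ or $Z_i\varepsilon_i$, with coefficients bounded by $C\bar w_{ij}$. The coefficients are Lipschitz in $\theta$ with constants polynomial in $n$, because $K$ is bounded and Lipschitz, $|X_i|\le Cn^{1/6}$, and $\max(\hat f_j,t)\ge t$. By Lemma 4.5,

$$E(N_j^2\mid X_1,\dots,X_n)\le Ch^4+C\sum_i(\bar w_{ij}^2\log n+n^{-3})\sigma_i^2 .$$

Symmetry and Lemma 4.4(a) give $\sum_j\bar w_{ij}^2\le C/(nht)$. Averaging over $j$ and using $c<1/20$, we obtain

$$n^{-1}\sum_jN_j^2=O\{h^4+\log n/(nht)\}=O(n^{-3/4}).$$

Finally, (9), (11), and Lemma 4.4 give $\langle qe\rangle_j=\langle q\varepsilon\rangle_j+O(h^2)$ and

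$$\langle xe\rangle_j-\langle Z\varepsilon\rangle_j=\langle\mu\varepsilon\rangle_j+\langle ZR\rangle_j+\langle\mu R\rangle_j=O(hN_j+\eta h^2+h^3)=O(\eta N_j).\qquad∎$$

**Proof of Lemma 4.3.** The left side equals $n^{-1}\sum_iB_iZ_i\varepsilon_i$, where $B_i=\sum_j\rho_jw_{ij}A(U_j)$. Again condition on a design in $\mathcal E_n$. By Lemma 4.4 and the symmetry of $\bar w$,

$$|B_i^0|\le C,\qquad|B_i-B_i^0|\le C\eta/t\le Cn^{c-\gamma/20}.$$

The last exponent is negative, and $B_i$ has a polynomial Lipschitz constant in $\theta$. Lemma 4.5 therefore gives $n^{-1}\sum_i(B_i-B_i^0)Z_i\varepsilon_i=o(n^{-1/2})$.

It remains to replace $B_i^0$ by $A(U_i)$. Fix $s>0$ and suppose that $f(U_i)\ge s$. Since $K$ is symmetric,

$$B_i^0-A(U_i)=\frac1{nh}\sum_jK(u_{ij})\Big\{\frac{\rho_j^0A(U_j)}{\max(\hat f_j^0,t)}-\frac{A(U_i)}{\hat f_i^0}\Big\}.$$

If $|U_{ij}|\le h^{1/2}$, the term in braces is $o(1)$, by Lemma 4.4(c) and the Lipschitz conditions on $f$ and $A$. For other $j$ it is $O(1/t)$, while $K(u_{ij})=O(h^2)$ by (12) below. Thus $B_i^0-A(U_i)=o(1)$ uniformly over such $i$.

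The conditional second moment of $n^{-1/2}\sum_i\{B_i^0-A(U_i)\}Z_i\varepsilon_i$ is consequently at most

$$o(1)+Cn^{-1}\sum_i\sigma_i^2\,1\{f(U_i)<s\}.$$

The mean of the last term does not depend on $n$ and tends to zero as $s\downarrow0$. ∎

### 4.2. Two Auxiliary Lemmas

**LEMMA 4.4.** *Let $H(v)=(1+|v|)^{-3}$, and define the symmetric array*

$$\bar w_{ij}=\frac{H(u_{ij})}{nh(F_i+F_j)}\le\frac1{nht}.$$

*There are events $\mathcal E_n$, determined by $X_1,\dots,X_n$ and with $\Pr(\mathcal E_n)\to1$, on which $\max_i|X_i|\le CM_n$ and the following hold for all $\theta\in\Theta_n$, all $i,j$, and $l=0,1,2$:*

*(a) $\sum_i\bar w_{ij}\le C$.*

*(b) $|\rho_j-\rho_j^0|\le C\eta/t$, and*

$$(1+|u_{ij}|)^3|w_{ij}v_{ij}^l|\le C\bar w_{ij},\qquad(1+|u_{ij}|)^3|w_{ij}v_{ij}^l-w_{ij}^0u_{ij}^l|\le C\eta\,\bar w_{ij}.$$

*(c) $\big|(nh)^{-1}\sum_iv_{ij}^lK(v_{ij})-f(U_j)\int v^lK(v)\,dv\big|\le C(h+\eta F_j)$.*

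**Proof.** A Lipschitz density is bounded, so $f$ and $K$ are bounded. Moreover, $K$ stays above $K(v)/2$ on an interval of length $K(v)/C$ that starts at $v$ and leads away from the origin. Hence $|v|^mK(v)^2\le C\int|y|^mK(y)\,dy$, and so

$$K(v)\le C_m(1+|v|)^{-m}\quad\text{for every }m.\tag{12}$$

Let $\mathcal E_n$ be the event that $\max_i|X_i|\le CM_n$ and

$$\max_j\Big|\frac1{nh}\sum_iL(u_{ij})-f(U_j)\int L\Big|\le Ch\qquad\text{for }L=H,\ K,\ vK,\ v^2K.\tag{13}$$

The first requirement has probability tending to one because $E|X|^6<\infty$, or because $X$ is bounded when $M_n=1$. For (13), condition on $U_j$. The bias and the term $i=j$ are at most $Ch$. By Hoeffding's (1963) inequality, a deviation larger than $h$ has probability at most $2\exp(-nh^4/C)$. A union bound gives $\Pr(\mathcal E_n)\to1$.

The rest of the proof is deterministic. By (13), $(nh)^{-1}\sum_iH(u_{ij})\le CF_j$, which proves (a).

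Let $L(v)=v^lK(v)$. We have $|v_{ij}-u_{ij}|\le C\delta M_n/h\le1$. Thus $|L(v_{ij})-L(u_{ij})|$ is bounded both by $C(1+|u_{ij}|)^2\delta M_n/h$ and, for every $m$, by $C_m(1+|u_{ij}|)^{-m}$. Take the geometric mean of these bounds with weights $\gamma$ and $1-\gamma$, and choose $m$ large. Together with (12), this gives

$$|L(v_{ij})|\le C(1+|u_{ij}|)^{-7},\qquad|L(v_{ij})-L(u_{ij})|\le C\eta(1+|u_{ij}|)^{-7}.\tag{14}$$

Summing over $i$ and using (13) proves (c). It also shows that

$$|\hat f_j-\hat f_j^0|\le C\eta F_j,\qquad\max(\hat f_j,t)\ge F_j/3.\tag{15}$$

By (14) and (15), both $|w_{ij}v_{ij}^l|$ and $|w_{ij}v_{ij}^l-w_{ij}^0u_{ij}^l|/\eta$ are at most $C(1+|u_{ij}|)^{-7}/(nhF_j)$. Since $f$ is Lipschitz and $h\le t$, we have $F_i+F_j\le CF_j(1+|u_{ij}|)$. This proves the two bounds on the weights.

Finally, $\rho_j=\rho_j^0$ unless $\hat f_j$ or $\hat f_j^0$ is below $2t$. In that case (15) gives $F_j\le6t$, and so $|\rho_j-\rho_j^0|\le Ct^{-2}\eta F_j\le C\eta/t$. ∎

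**LEMMA 4.5.** *Let $n\ge2$, and let $\xi_1,\dots,\xi_n$ be independent, centered, and square integrable. Let $\mathcal A\subset\mathbb R^n$ be a nonrandom set whose elements satisfy $|a_i|\le\bar a_i$. If $\mathcal A$ can be covered by at most $n^b$ cubes of side $n^{-2}$, then*

$$E\sup_{a\in\mathcal A}\Big|\sum_ia_i\xi_i\Big|^2\le C_b\sum_i(\bar a_i^2\log n+n^{-3})E\xi_i^2 .$$

*The covering condition holds with fixed $b$ if $\mathcal A$ has at most $n$ elements, or if it is the image of $\Theta_n$ under a map whose Lipschitz constant is polynomial in $n$.*

**Proof.** Choose one point of $\mathcal A$ in each cube that meets it. Replacing $a$ by the chosen point of its cube changes the sum by at most $n^{-2}\sum_i|\xi_i|$, whose square is at most $n^{-3}\sum_i\xi_i^2$. We may therefore suppose that $\mathcal A$ has at most $n^b$ elements.

By symmetrization, the expectation is at most $4E\max_a|\sum_is_ia_i\xi_i|^2$, where the $s_i$ are independent random signs. Condition on the $\xi_i$ and put $V=\sum_i\bar a_i^2\xi_i^2$. By Hoeffding's inequality, the maximum exceeds $y$ with probability at most $\min\{1,2n^be^{-y/(2V)}\}$. The integral of this bound over $y>0$ is $2V\{1+\log(2n^b)\}$. Taking expectations proves the inequality.

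The last assertion holds because $\Theta_n$ is a bounded subset of a space of fixed dimension. ∎
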